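# The Limits of Symmetrization for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gap functions of Auchmuty, as developed by Larsson and Patriksson, replace the mapping $F$ of a variational inequality by the gradient of a convex function $f$. We determine what can be gained by adapting $f$ to a nearly symmetric $F$. Let $F$ be monotone, continuously differentiable and $M$-Lipschitz on a convex body of radius $R$, and let the skew part of its Jacobian have norm at most $\varepsilon$. In the worst case over all dimensions, the least uniform error of a convex gradient is then $(2/\pi+o(1))\,\varepsilon R\ln(M/\varepsilon)$ as $M/\varepsilon\to\infty$. This accuracy is lost if one function $f\in C^2$ must yield descent directions for all the mappings $F+b$, with $b$ constant. For every $\varepsilon>0$ and $n\ge2$ we construct such an $F$ on the unit ball of $\Re^n$, strongly monotone with modulus $m$, for which the error is then at least $(M-3m)/(2+2/\sqrt n)$. Fukushima's quadratic function has error at most $(M-m)/2+\varepsilon$. Planar examples further show that, however small $\varepsilon>0$ is, a fixed $f$ with positive definite Hessian and a constant step length cannot guarantee a local convergence rate below $(M-m)/(M+m)$ for all $b$.

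**Key Words:** Variational Inequalities, Gap Functions, Symmetrization, Descent Algorithms, Lower Bounds

**Abbreviated title:** Limits of Symmetrization

## 1 Introduction

Let $X\subset\Re^n$ be a compact convex set with nonempty interior, and let $F:X\mapsto\Re^n$ be continuously differentiable. We consider the problem of finding $x^*\in X$ with

$$\text{[VIP]}\qquad F(x^*)^{\mathrm T}(x-x^*)\ge0,\quad\forall\,x\in X.$$

Write $\nabla F=S+A$, with $S$ symmetric and $A$ skew-symmetric, and call $\max_X\|A\|$ the *asymmetry* of $F$. If $F$ is monotone and its asymmetry is zero, then [VIP] is a convex program.

Larsson and Patriksson (1994) build merit functions and algorithms for [VIP] around a convex function $f$ whose gradient stands in for $F$. They suggest that a mapping of modest asymmetry should be well approximated by a gradient (their Section 2). They also suggest that such an approximation is a more natural choice than the fixed quadratic function of Fukushima (1992) (their Remark 3.1). The purpose of this paper is to find out how far these two suggestions can be carried.

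The first is correct up to a logarithmic factor that does not depend on the dimension. We find this factor together with its leading constant. The second fails in the worst case, if $f$ is fixed and is to serve for every constant shift of $F$. An arbitrarily small asymmetry can then force every accurate $f$ to produce ascent directions. It can also prevent every $f$ from improving the local conditioning of the problem.

The following conventions are used. The norm $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_X$ is its supremum over $X$, and $e_i$ is the $i$th unit vector. Smooth means $C^\infty$, and differentiability on $X$ refers to a neighbourhood of $X$. Expectation is denoted by $\mathrm E$.

Section 2 gives the definitions and discusses earlier work. Section 3 determines the accuracy of convex symmetrizations. Section 4 contains the lower bounds for descent and successive approximation algorithms, and Section 5 comments on their scope.

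## 2 Background and motivation

For a convex $f\in C^1$ and a vector $b\in\Re^n$, the gap function of Auchmuty (1989) for the mapping $F+b$ is

$$\text{[PGG]}\qquad \tilde G_b(x)=\max_{y\in X}\left\{f(x)-f(y)+[F(x)+b-\nabla f(x)]^{\mathrm T}(x-y)\right\}.$$

Let $y_b(x)$ denote a maximizer. The descent algorithms of Larsson and Patriksson search along $y_b(x)-x$. The successive approximation algorithm of Cohen (1988) moves directly to $y_b(x)$.

**Definition 2.1** (Symmetrization error) *We let $\sigma(F)$ be the infimum of $\|F-\nabla f\|_X$ over all convex functions $f\in C^1$ on $X$.*

This number measures the quality of the subproblem. Put $r=F-\nabla f$. The point $y=y_b(x)$ solves the variational inequality for $F+b$ perturbed by the constant $r(x)-r(y)$, whose norm is at most $2\|r\|_X$. Conversely, fix $f$ and $x$. Each interior point $y$ is a maximizer in [PGG] for some $b$, and then $F(y)+b=r(y)-r(x)$. The supremum of the norms of these residuals is at least $\sigma(F)$, since a linear function may be added to $f$.

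Define the line integral

$$\phi(x,y)=\int_0^1F(x+t(y-x))^{\mathrm T}(y-x)\,dt .$$

Differentiation gives $F(y)-\nabla_y\phi(x,y)=\int_0^1 2tA(x+t(y-x))(y-x)\,dt$. If the asymmetry is at most $\varepsilon$, then

$$\|F(y)-\nabla_y\phi(x,y)\|\le\varepsilon\|y-x\|. \tag{2.1}$$

The symmetrization proposed by Larsson and Patriksson is $\phi(0,\cdot)$. It is accurate by (2.1), but it need not be convex, so it gives no bound on $\sigma(F)$.

**Example 2.1** On the unit disc, let $F(x)=2x+2\varepsilon k^{-1}\sin(kx_2)\,e_1$ with $0<\varepsilon<1$. This mapping is strongly monotone and has asymmetry $\varepsilon$. With $g(t)=(1-\cos t)/t$ we get $\phi(0,x)=\|x\|^2+2\varepsilon k^{-1}x_1g(kx_2)$. The second derivative in $x_2$ is $2+2\varepsilon kx_1g''(kx_2)$, which takes negative values when $k$ is large. □

The descent algorithms need more than convexity. The next lemma gives the exact requirement.

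**Lemma 2.1** (The descent condition) *Let $f\in C^2$ be strictly convex on $X$. Then $\nabla\tilde G_b(x)^{\mathrm T}(y_b(x)-x)\le0$ for all $b\in\Re^n$ and $x\in X$ if and only if*

$$\text{[D]}\qquad (y-x)^{\mathrm T}\left[\nabla^2f(x)-\nabla F(x)\right](y-x)\le[\nabla f(y)-\nabla f(x)]^{\mathrm T}(y-x),\quad\forall\,x,y\in X.$$

**Proof** Let $d=y_b(x)-x$. By Theorem 4.3 of Larsson and Patriksson (1994),

$$\nabla\tilde G_b(x)^{\mathrm T}d=[F(x)+b]^{\mathrm T}d+d^{\mathrm T}[\nabla^2f(x)-\nabla F(x)]d .$$

Optimality in [PGG] bounds the first term by $-[\nabla f(y_b(x))-\nabla f(x)]^{\mathrm T}d$, so [D] is sufficient. Given $x$ and $y$, the choice $b=\nabla f(x)-\nabla f(y)-F(x)$ gives $y_b(x)=y$ and makes this bound an equality. Hence [D] is necessary. □

The convergence theorems of Larsson and Patriksson for descent methods assume one of two things. Either $f$ is convex and $\nabla F-\nabla^2f$ is positive semidefinite, or

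$$M_{\nabla f}-m_f<m_F, \tag{2.2}$$

where $M_{\nabla f}$ is the Lipschitz constant of $\nabla f$, and $m_f$ and $m_F$ are the moduli of strong convexity and strong monotonicity. Each assumption implies [D]. A lower bound proved under [D] therefore applies to these theorems, and to any improved descent criterion that, like theirs, is unaffected by adding a constant to $F$.

We now turn to related work. Rockafellar (1966) characterizes subdifferentials of convex functions by cyclic monotonicity, and recovers the function from chains of points. Our upper bound uses chains that may also take random steps of mean zero. This is the stochastic control view of convex hulls, found for instance in Oberman (2007). The chains are estimated with the integral of Douglas (1931). The matching example rests on the logarithmic growth of the triangular part of Hilbert's matrix; see, e.g., Angelos *et al.* (1992).

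Splittings of a monotone mapping into a convex gradient and a monotone remainder go back to Asplund (1970); see also Borwein and Wiersma (2007). Lee *et al.* (2026) use such splittings to accelerate algorithms. In the symmetric case, the benefit of adapting $f$ to the problem is the subject of relative smoothness (Lu *et al.*, 2018).

It is known that a bounded curl need not be the curl of a Lipschitz field (Ornstein, 1962; McMullen, 1998). Thus $\nabla^2f$ cannot in general follow $\nabla F$ to within a multiple of $\varepsilon$. Our Lemma 4.1 adapts the staircase laminates by which Conti *et al.* (2005) prove results of this kind, and combines them with an integration by parts familiar from compensated compactness (Tartar, 1979). We know of no earlier sharp estimate of $\sigma(F)$ in terms of $\varepsilon$ and $M$, and of no earlier lower bounds for gap function methods that cover all fixed $f$ at arbitrarily small asymmetry.

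## 3 The accuracy of convex symmetrizations

### 3.1 An upper bound

In this subsection $X$ lies in a ball of radius $R$, which we centre at the origin. The mapping $F$ is monotone, its asymmetry is at most $\varepsilon>0$, and its Lipschitz constant is at most $M=\lambda\varepsilon$, where $\lambda\ge2$.

**Theorem 3.1** (A dimension-free bound) *There is a smooth convex function $f$ on $X$ with*

$$\|F-\nabla f\|_X\le\varepsilon R\left(\frac2\pi\ln(\lambda\ln\lambda)+12\right).$$

Three lemmas precede the proof.

**Lemma 3.1** (Circulation along a closed curve) *Let $\gamma:\Re\mapsto X$ be Lipschitz continuous and equal to one fixed point outside a bounded interval. Put $\omega(u)=\int\|\gamma(s+u)-\gamma(s)\|^2ds$. Then*

$$\left|\int F(\gamma)^{\mathrm T}\gamma'\,ds\right|\le\frac\varepsilon\pi\int_0^\infty\frac{\omega(u)}{u^2}\,du .$$

**Proof** Let $W(s,t)$, $t>0$, be the Poisson extension of $\gamma$ to the upper half-plane. Its values lie in $X$, by convexity. Put $c(t)=\int F(W)^{\mathrm T}W_s\,ds$.

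As $t\to0$, we have $W\to\gamma$ uniformly and $W_s\to\gamma'$ in $L^1$, so $c(t)$ tends to the integral to be estimated. As $t\to\infty$, the $L^1$ norm of $W_s$ is $O(1/t)$, so $c(t)\to0$. Integration by parts in $s$ gives $c'(t)=2\int W_s^{\mathrm T}A(W)W_t\,ds$. The circulation is therefore bounded in absolute value by

$$\varepsilon\iint\left(\|W_s\|^2+\|W_t\|^2\right)ds\,dt .$$

By Plancherel's theorem, this Dirichlet integral and $\pi^{-1}\int_0^\infty u^{-2}\omega(u)\,du$ both equal $(2\pi)^{-1}\int|\xi|\,\|\hat\gamma(\xi)\|^2d\xi$. Here $\hat\gamma$ is the Fourier transform of $\gamma$ minus its value at infinity. □

**Lemma 3.2** (Increments of $F$) *For $x,y\in X$, the quantity $D(x,y)=\phi(x,y)-F(x)^{\mathrm T}(y-x)$ is nonnegative, and*

$$\|F(y)-F(x)\|\le\sqrt{M\ln\lambda\cdot D(x,y)}+4\varepsilon R .$$

**Proof** Let $d=y-x$, $S_t=S(x+td)$ and $q(t)=d^{\mathrm T}S_td\ge0$. Then $D(x,y)=\int_0^1(1-t)q(t)\,dt$, and $\|S_td\|\le\sqrt{Mq(t)}\le M\|d\|$. By the Cauchy–Schwarz inequality,

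$$\int_0^{1-1/\lambda}\|S_td\|\,dt\le\sqrt{M\ln\lambda\cdot D(x,y)} .$$

The rest of the interval contributes at most $M\|d\|/\lambda=\varepsilon\|d\|$. The skew part contributes at most $\varepsilon\|d\|$, and $\|d\|\le2R$. □

Put $\tau=4R/(\lambda\ln\lambda)$. Fix a positive integer $p$ and let $h=\tau/p$. A *chain* of length $N$ consists of a point $x_0\in X$ and random points $y_0,x_1,\dots,y_{N-1},x_N$ of $X$, each taking finitely many values, such that

1. the conditional mean of $y_k$, given all preceding points, is $x_k$, and
2. the vector $v_k=x_{k+1}-y_k$ has norm at most $h$.

The *gain* of the chain is $G=\sum_{k=0}^{N-1}\mathrm E\,F(x_{k+1})^{\mathrm T}v_k$.

**Lemma 3.3** (The gain of a chain) *Let $\sigma_0=\varepsilon R\left(\frac2\pi[\ln(\lambda\ln\lambda)+3]+10\right)$. Then $G\le Nh\sigma_0+O(1)$, where $O(1)$ is bounded independently of $N$ and of the chain.*

**Proof** Close the chain by setting $x_k=x_0$ for $k\le0$ and for $k>N$, and $y_k=x_k$ for $k<0$ and for $k\ge N$. The only new nonzero vector $v_k$ is $v_N=x_0-x_N$. Hence $\sum_k\|v_k\|\le T$, where $T=Nh+2R$.

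For $l\ge1$ define the following sums over all integers $i$. Each has finitely many nonzero terms.

$$\begin{aligned}
\Phi_l&=\sum_i\mathrm E\,\phi(x_i,x_{i+l}), & D_l&=\sum_i\mathrm E\,D(x_i,x_{i+l}),\\
Z_l&=\sum_i\mathrm E\,\|F(x_{i+l})-F(x_i)\|, & V_l&=\sum_i\mathrm E\,\|x_{i+l}-x_i\|^2 .
\end{aligned}$$

We first compare $G$ with the sums $\Phi_l$. By property 1,

$$\mathrm E\,[\phi(x_i,x_{i+l})-D(x_i,x_{i+l})]=\mathrm E\,F(x_i)^{\mathrm T}(x_{i+l}-x_i)=\sum_{j=1}^l\mathrm E\,F(x_i)^{\mathrm T}v_{i+j-1}.$$

Replace $F(x_i)$ by $F(x_{i+j})$ in the last sum, estimate the error, and sum over $i$. For $l\le p$ this gives

$$lG\le\Phi_l-D_l+h\sum_{j=1}^lZ_j+O(1),$$

where $O(1)$ accounts for the terms containing $v_N$. Summing over $l=1,\dots,p$, we obtain

$$\frac{p(p+1)}2\,G\le\sum_{l=1}^p\Phi_l+\sum_{l=1}^p(\tau Z_l-D_l)+O(1). \tag{3.1}$$

Since $\tau M\ln\lambda=4\varepsilon R$, Lemma 3.2 yields

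$$\tau\|F(y)-F(x)\|-D(x,y)\le\tfrac14\tau^2M\ln\lambda+4\varepsilon R\tau=5\varepsilon R\tau .$$

For $l\le p$ at most $N+p$ indices $i$ contribute, so

$$\tau Z_l-D_l\le5\varepsilon R\,hp\,(N+p). \tag{3.2}$$

We next bound $V_l$. The sum of $\|x_{i+l}\|^2-\|x_i\|^2$ over $i$ is zero. Property 1 therefore gives

$$V_l=-2\sum_i\mathrm E\,x_i^{\mathrm T}(x_{i+l}-x_i)=-2\sum_i\sum_{j=1}^l\mathrm E\,x_i^{\mathrm T}v_{i+j-1}\le2RTl .$$

Also $V_l\le8R^2N\le 8R^2T/h$, because at most $2N$ of its terms are nonzero. Both bounds hold for every $l\ge1$.

Now fix $l\le p$, and put $a=2RTl$ and $B=8R^2T/h$. For $r=0,\dots,l-1$, let $\gamma_r$ be the piecewise linear curve with $\gamma_r(i)=x_{r+il}$ at the integers $i$. Then $\Phi_l$ is the expected sum of the circulations along these curves. Let $\bar\omega$ be the expected sum of their functions $\omega$ from Lemma 3.1. We claim that

$$\bar\omega(u)\le\min\{au^2,\ au,\ B\}. \tag{3.3}$$

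The first bound follows from $\omega(u)\le u^2\int\|\gamma_r'\|^2$ and $V_l\le a$. For the other two, note that $\gamma_r$ is a moving average of the step function with values $x_{r+il}$, and that averaging does not increase $\omega$. For the step functions, the expected sum equals $V_{jl}\le\min\{aj,B\}$ at each integer $u=j$, and it is affine between consecutive integers. The concavity of $\min\{au,B\}$ completes the proof of (3.3).

Since $B/a=(p/l)\lambda\ln\lambda\ge1$, Lemma 3.1 and (3.3) give

$$\Phi_l\le\frac{\varepsilon a}{\pi}\left(2+\ln\frac Ba\right)=\frac2\pi\,\varepsilon RTl\left(2+\ln(\lambda\ln\lambda)+\ln\frac pl\right).$$

Finally, $\sum_ll\ln(p/l)\le\sum_l(p-l)\le p(p+1)/2$. Inserting these estimates and (3.2) into (3.1) proves the lemma. □

**Proof of Theorem 3.1** Let $w_0=0$, and let $w_{k+1}$ be the convex hull on $X$ of the bounded function

$$y\mapsto\inf\left\{w_k(x)+F(x)^{\mathrm T}(y-x):x\in X,\ \|x-y\|\le h\right\}.$$

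The convex hull of a function at a point is the infimum of its expected value over finitely valued random points with that mean. By induction, $-w_N(x_0)$ is thus the supremum of the gains of the chains of length $N$ that start at $x_0$.

For $\|x-y\|\le h$ we have $w_{k+1}(y)\le w_k(x)+F(x)^{\mathrm T}(y-x)$. Average this over $k=0,\dots,N-1$. By Lemma 3.3, for large $N$ the convex function $f_p=N^{-1}\sum_{k=1}^Nw_k$ satisfies

$$f_p(y)-f_p(x)\le F(x)^{\mathrm T}(y-x)-\frac{w_N(x)}N\le F(x)^{\mathrm T}(y-x)+h\sigma_0+h^2 .$$

For arbitrary $x,y\in X$, divide the segment between them into $\lceil\|y-x\|/h\rceil$ equal parts and add these inequalities. Normalize each $f_p$ to vanish at a fixed point, and let $f_\infty=\limsup_{p\to\infty}f_p$. This function is finite and convex, and

$$f_\infty(y)-f_\infty(x)\le\phi(x,y)+\sigma_0\|y-x\|,\quad\forall\,x,y\in X.$$

Hence $f_\infty$ is Lipschitz continuous, and $\|\nabla f_\infty-F\|\le\sigma_0$ almost everywhere in $X$.

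For an interior point $c$ and $0<t<1$, the function $t^{-1}f_\infty(c+t(x-c))$ is convex on a neighbourhood of $X$. Mollifying it gives a smooth convex function. Since $F$ is uniformly continuous, the error can be made smaller than any number above $\sigma_0$. As $6/\pi<2$, the theorem follows. □

### 3.2 A matching example

**Theorem 3.2** (The constant $2/\pi$ is optimal) *There is an absolute constant $C_0$ with the following property. For all $\varepsilon,R>0$ and all sufficiently large $\lambda$, there are a set $X$ of dimension at most $\lambda$ and a smooth, strongly monotone $F$ that satisfy the assumptions of Section 3.1 and*

$$\sigma(F)\ge\varepsilon R\left(\frac2\pi\ln\lambda-C_0\ln\ln\lambda\right).$$

**Proof** By scaling, we may take $\varepsilon=1$ and any convenient $R$. Let $N$ be a large integer, and put

$$T=\lceil\ln N\rceil,\quad n=TN,\quad s=N^{-1/2},\quad\ell=1+\ln n,\quad K=2T\ell .$$

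The feasible set is

$$X=\left\{(x,z)\in\Re^n\times\Re:\ \|x\|\le1,\ \max_i|x_i|\le s,\ 0\le z\le1/T\right\},$$

and we take $R=1+1/T$.

Let $C$ be the skew-symmetric matrix with $C_{ij}=1/(\pi(i-j))$ for $i\ne j$. Hilbert's inequality states that $\|C\|\le1$ (Hardy *et al.*, 1952). Let $\psi(t)=\sqrt{t^2+s^2/T^2}-s/T$, so that

$$\max\{0,|t|-s/T\}\le\psi(t)\le|t|,\qquad|\psi'|\le1,\qquad0\le\psi''\le T/s .$$

Define

$$a_i(x)=\sum_jC_{ij}\psi(x_j),\qquad H_i(x)=\psi'(x_i)a_i(x),\qquad g_i(x)=\psi(x_i)a_i(x)+\tfrac12Kx_i^2 .$$

Note that $a_i$ does not depend on $x_i$. On $X$ we have $|a_i|\le s\ell$, $\|H\|\le1$, $|g_i|\le Ks^2$ and $\|\nabla g_i\|\le2Ks$. The Jacobian of $H$ is the sum of the skew matrix $(\psi'(x_i)C_{ij}\psi'(x_j))$, of norm at most 1, and the diagonal matrix with entries $\psi''(x_i)a_i\in[-T\ell,T\ell]$.

Fix a smooth $\chi:\Re\mapsto[0,1]$ with $\chi(0)=1$ and support in $(-\frac12,\frac12)$. With $K'$ to be chosen, let

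$$\Psi(x,z)=\frac{K+3}2\|x\|^2+\frac{K'}2z^2-\sum_{k=1}^n\chi(nTz-k)\,g_k(x),\qquad F=(H,0)+\nabla\Psi .$$

The asymmetry of $F$ is at most 1.

*Monotonicity and Lipschitz constant.* Near any given $z$, at most one term of the sum is present. Let its index be $k$ and its coefficient $c\in[0,1]$. The $xx$ block of $S$ has the diagonal entries

$$3+(1-c)\left[K+\psi''(x_k)a_k\right]\qquad\text{and}\qquad K+3+\psi''(x_j)\left[a_j-c\,\psi(x_k)C_{kj}\right],\quad j\ne k .$$

All of them lie in $[3,2K+3]$. The off-diagonal part of the block is $e_kw^{\mathrm T}+we_k^{\mathrm T}$, where $w_j=-c\,\psi'(x_k)C_{kj}\psi'(x_j)$. Since $w_k=0$, its norm is $\|w\|\le1$. The eigenvalues of the block thus lie in $[2,2K+4]$.

The $xz$ block has norm $O(nTKs)$, and the $zz$ entry is $K'+O(n^2T^2Ks^2)$. Take $K'$ to be a sufficiently large constant multiple of $(nTKs)^2$. A Schur complement then shows that $S-I$ is positive semidefinite. The Lipschitz constant of $F$ is $O(K')=O(N\ln^8N)$.

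*The error.* Let $f\in C^1$ be convex, and put $\delta=\|F-\nabla f\|_X$. The function $u=f-\Psi$ is Lipschitz continuous on $X$ with constant $\delta+1$.

Let $q=\sqrt{1-s^2}$, $z_k=k/(nT)$ and $x^0=0$. For $k=1,\dots,n$ put

$$\bar x^k=qx^{k-1},\qquad x^k=\bar x^k\pm se_k .$$

Both signs give points of $X$, since $\bar x^k_k=0$ and $\|x^k\|^2=q^2\|x^{k-1}\|^2+s^2\le1$. By convexity, we can choose the sign so that $f(x^k,z_k)\ge f(\bar x^k,z_k)$. Then

$$u(x^k,z_k)-u(\bar x^k,z_k)\ge\Psi(\bar x^k,z_k)-\Psi(x^k,z_k)=\psi(s)a_k(\bar x^k)-\tfrac32s^2 .$$

The distance from $(x^{k-1},z_{k-1})$ to $(\bar x^k,z_k)$ is at most $1-q+1/(nT)$. The distance from $(x^n,z_n)$ back to the origin is at most $1+1/T$. The increments of $u$ around this closed path add up to zero, so

$$(\delta+1)\left[n(1-q)+1+\frac2T\right]\ge\psi(s)\sum_{k=1}^na_k(\bar x^k)-\frac32T. \tag{3.4}$$

Since $n(1-q)=T/(1+q)$, the bracket is at most $T/2+4$. Moreover,

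$$a_k(\bar x^k)=\frac1\pi\sum_{j=1}^{k-1}\frac{\psi(sq^j)}j\ge0 .$$

For $k>N$, keep the first $N$ terms and use $q^j\ge1-j/N$. This gives $a_k(\bar x^k)\ge s(\ln N-2)/\pi$. As $\psi(s)\ge(1-1/T)s$, the right-hand side of (3.4) is at least $(T-2)(\ln N-2)/\pi-3T/2$. Consequently

$$\delta/R\ge\frac2\pi\ln N-O(1).$$

It remains to take $N=\lfloor c_0\lambda/\ln^8\lambda\rfloor$ with a small absolute constant $c_0>0$. □

## 4 Symmetrizations in algorithms

From now on $X$ is the unit ball of $\Re^n$, with $n\ge2$. We fix $0<m<M$ and an arbitrarily small $\varepsilon>0$. Let $\mathcal O$ be the set of matrices $J$ such that $\|J\|<M$, the symmetric part of $J-mI$ is positive definite, and the skew part of $J$ has norm less than $\varepsilon$. This set is open and convex.

Let $\mathcal F$ be the class of smooth mappings whose Jacobians lie in $\mathcal O$ throughout $X$. Its members are strongly monotone with modulus $m$ and $M$-Lipschitz, and their asymmetry is below $\varepsilon$.

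### 4.1 A perturbation lemma

The next lemma moves the Jacobian close to any prescribed matrix of $\mathcal O$, on a set that a chosen mixed derivative of $f$ cannot distinguish, on average, from its surroundings. For functions on an open set $U$ we write $\|g\|_{1,1}=\int_U(\|g\|+\|\nabla g\|)$.

**Lemma 4.1** (Hidden changes of the Jacobian) *Let $F^0\in\mathcal F$, $P\in\mathcal O$ and $\eta>0$, and let $u,v\in\Re^n$ be linearly independent. Let $\rho\ge0$ be smooth, with compact support in an open set $U\subset X$. Then there are an $F\in\mathcal F$ and a smooth $\hat\rho\ge0$, supported in the support of $\rho$, such that*

1. *$F-F^0$ has compact support in $U$, and $\|F-F^0\|_X\le\eta$,*
2. *$\|\nabla F-P\|\le\eta$ on the support of $\hat\rho$, and*
3. *for all $g\in C^1(U)$ and $f\in C^2(U)$,*

$$\left|\int(\hat\rho-\rho)g\right|\le\eta\|g\|_{1,1},\qquad\left|\int(\hat\rho-\rho)\,u^{\mathrm T}\nabla^2f\,v\right|\le\eta\|\nabla f\|_{1,1}.$$

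**Proof** Extend $b_1=u$, $b_2=v$ to a basis $b_1,\dots,b_n$. Let $\xi_1,\dots,\xi_n$ be the dual basis, so that $\sum_ib_i\xi_i^{\mathrm T}=I$. Continue both sequences with period $n$. Each $\xi_k$ is orthogonal to $u$ or to $v$.

Choose smooth 1-periodic functions $\gamma$, $\chi$ and $\beta$ as follows. The function $\gamma$ is nonnegative and has mean 1. The function $\chi$ takes values in $[0,1]$ and equals 1 on the support of $\gamma$. The function $\beta$ satisfies $|\beta'|\le1$, with $\beta'=1$ on the support of $\chi$.

Let $\alpha_1$ be smooth, with values in $[0,1]$ and compact support in $U$, and equal to 1 on the support of $\rho_1=\rho$. For an integer $N$ and frequencies $\nu_1,\dots,\nu_{nN}$, put

$$\theta_k(x)=\nu_k\xi_k^{\mathrm T}x,\qquad\alpha_{k+1}=\alpha_k\chi(\theta_k),\qquad\rho_{k+1}=\rho_k\gamma(\theta_k).$$

With $Y(x)=P-\nabla F^0(x)$, define

$$F=F^0+\frac1N\sum_{k=1}^{nN}\frac{\beta(\theta_k)}{\nu_k}\,\alpha_kYb_k,\qquad\hat\rho=\rho_{nN+1}.$$

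Then

$$\nabla F=\nabla F^0+\frac1N\sum_{k=1}^{nN}c_kYb_k\xi_k^{\mathrm T}+Z,\qquad c_k=\alpha_k\beta'(\theta_k),$$

where $Z$ collects the terms in which $\alpha_kYb_k$ is differentiated. The functions $\alpha_k$ and $\rho_k$ depend only on $\nu_1,\dots,\nu_{k-1}$. For any $N$, we can therefore make $F-F^0$ and $Z$ uniformly as small as we wish by choosing the frequencies large, one after another.

Fix $x$. The numbers $\alpha_k(x)$ are nonincreasing in $k$. Also $c_k=\alpha_k$ for all $k$ with at most one exception, since $\beta'(\theta_k)\ne1$ forces $\alpha_{k+1}=0$. Hence each of the $n$ averages $N^{-1}\sum_{k\equiv i}c_k$, taken over a residue class modulo $n$, is within $3/N$ of the number $t=N^{-1}\sum_{k\equiv1}\alpha_k\in[0,1]$. It follows that

$$\nabla F(x)=(1-t)\nabla F^0(x)+tP+O(1/N)+Z(x),$$

where the $O$-term does not depend on the frequencies. The convex combinations on the right range over a compact subset of $\mathcal O$. Thus $F\in\mathcal F$ when $N$ is large and $Z$ is small. On the support of $\hat\rho$ all $c_k$ equal 1, so $\nabla F=P+Z$ there. This proves 1 and 2.

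For 3, write $\gamma-1=\Gamma'$ with $\Gamma$ periodic. If $\omega$ is smooth with compact support in $U$, then

$$\left|\int\omega\,[\gamma(\theta_k)-1]\,g\right|=\frac1{\nu_k}\left|\int\Gamma(\theta_k)\,\partial_{b_k}(\omega g)\right|\le\frac{C_\omega}{\nu_k}\|g\|_{1,1}, \tag{4.1}$$

with $C_\omega$ independent of $g$ and $\nu_k$. The choice $\omega=\rho_k$ bounds $\int(\rho_{k+1}-\rho_k)g$.

If $\xi_k^{\mathrm T}u=0$, then $\theta_k$ is constant in the direction $u$, and

$$\int(\rho_{k+1}-\rho_k)\,\partial_u\partial_vf=-\int(\partial_u\rho_k)\,[\gamma(\theta_k)-1]\,\partial_vf, \tag{4.2}$$

to which (4.1) applies. Otherwise we exchange $u$ and $v$. Choose each $\nu_k$ so large that both estimates in 3 hold for $\rho_{k+1}-\rho_k$ with $\eta/(nN)$ in place of $\eta$, and sum over $k$. □

By property 1, the lemma can be applied simultaneously in finitely many disjoint open sets.

### 4.2 Descent algorithms

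We measure how far $f$ is from being quadratic by

$$Q_f(x,y)=\left[\nabla f(x)-2\nabla f\!\left(\tfrac{x+y}2\right)+\nabla f(y)\right]^{\mathrm T}(x-y).$$

This expression vanishes for quadratic functions. Condition (2.2), with $m_F=m$, implies $|Q_f(x,y)|\le\frac12m\|x-y\|^2$. For a symmetric $F$, condition [D] imposes no such restriction, because it holds when $\nabla f=F$. The next theorem shows that an arbitrarily small perturbation of $F$ brings the restriction back, with $\ln2$ in place of $\frac12$.

**Theorem 4.1** (Descent forces $f$ to be nearly quadratic) *Let $F^0\in\mathcal F$ and $B,\delta>0$. There is an $F\in\mathcal F$ with $\|F-F^0\|_X\le\delta$ such that every convex $f\in C^2$ satisfying* [D] *and $\|\nabla f\|_X\le B$ also satisfies*

$$|Q_f(x,y)|\le(\ln2)\,m\|x-y\|^2+\delta,\quad\forall\,x,y\in X. \tag{4.3}$$

**Proof** We first bound the Hessian. For any $F\in\mathcal F$, condition [D] gives $(y-x)^{\mathrm T}\nabla^2f(x)(y-x)\le K$ for all $x,y\in X$, where $K=4M+4B$. A unit vector $e$ is half the difference of $e-x$ and $-e-x$. The triangle inequality for the seminorm defined by $\nabla^2f(x)$ therefore gives $\|\nabla^2f\|_X\le K$.

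The functions $Q_f$ are thus uniformly Lipschitz continuous. They also satisfy $Q_f(y,x)=-Q_f(x,y)$. It suffices to prove

$$Q_f(x,y)\le(\ln2)\,m\|x-y\|^2+\delta/2 \tag{4.4}$$

for a sufficiently dense finite set of pairs, chosen independently of $f$ and $F$. We take pairs of distinct interior points, no two pairs on the same line. The corresponding segments meet each other in only finitely many points.

Let $0<\eta<M-m$. Below, the constants in $O(\eta)$ depend on $n$, $M$, $B$ and the chosen pairs, but not on $f$ or $\eta$.

Consider one pair and put $d=x-y$. Write the points near its segment as $p=y+td+w$, with $w\perp d$. Choose a smooth function $\mu$ with values in $[0,1]$ and compact support in $(\frac12,1)$, such that $\int_{1/2}^1(1-\mu)\,dt\le\eta$ and $\mu$ vanishes near the parameters of all crossing points. Choose a smooth probability density $\zeta$ on $d^\perp$, supported in $\|w\|\le r\le\eta$. Put

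$$\rho(p)=\frac{\mu(t)\zeta(w)}{t\|d\|},\qquad\text{so that}\qquad\int\rho\le\ln2 .$$

For small $r$, the functions $\rho$ of the different pairs are supported in disjoint open sets $U\subset X$, on which $\frac12<t<1$ and $y+w\in X$.

Apply Lemma 4.1 in each of these sets, with $P=(m+\eta)I$ and $u,v=d\pm\eta e$, where $e$ is a unit vector orthogonal to $d$. This defines $F$.

Now let $f$ be as in the statement. On $U$ define

$$g(p)=\frac{[\nabla f(p)-\nabla f(y+w)]^{\mathrm T}d}{t},\qquad\Lambda(p)=d^{\mathrm T}\nabla^2f(p)\,d-g(p).$$

The function $g$ is bounded in $C^1$, uniformly in $f$. Along each line with $w$ fixed we have $\partial_tg=\Lambda/t$, and the increment of $g$ from $t=\frac12$ to $t=1$ is $Q_f(x+w,y+w)$. Therefore

$$Q_f(x,y)=\int\rho\Lambda+O(\eta).$$

Since $u^{\mathrm T}\nabla^2f\,v=d^{\mathrm T}\nabla^2f\,d+O(\eta^2)$, property 3 of the lemma gives

$$\int\hat\rho\le\ln2+O(\eta)\qquad\text{and}\qquad\int\rho\Lambda=\int\hat\rho\Lambda+O(\eta).$$

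Condition [D] for the points $p$ and $y+w$, divided by $t^2$, reads $\Lambda(p)\le d^{\mathrm T}\nabla F(p)\,d$. On the support of $\hat\rho$ the right-hand side is at most $(m+2\eta)\|d\|^2$. Hence $Q_f(x,y)\le(\ln2)\,m\|d\|^2+O(\eta)$, and (4.4) follows for a small $\eta\le\delta$. □

**Remark 4.1** The constant $\ln2$ cannot be reduced. Let $f(x)=\frac c2\|x\|^2+g(x_1)$, where $g''(t)=m\ln(1+\eta+t)$ and $c$ is large enough to make $f$ convex. The mean of the logarithm over an interval $[a,b]\subset(0,\infty)$ is at least $\ln b-1$. Hence $f$ satisfies [D] for every $F\in\mathcal F$. As $\eta\to0$, $Q_f(e_1,-e_1)$ tends to $4m\ln2$.

**Theorem 4.2** (Accuracy and descent are incompatible) *There is an $F\in\mathcal F$ such that every convex $f\in C^2$ satisfying* [D] *has*

$$\|F-\nabla f\|_X\ge\frac{M-3m}{2+2/\sqrt n}. \tag{4.5}$$

*This $F$ can be chosen with $\sigma(F)$ arbitrarily small. On the other hand, for every $F\in\mathcal F$ the quadratic function $f(x)=\frac14(M+m)\|x\|^2+F(0)^{\mathrm T}x$ satisfies* [D]*, and its error is at most $\frac12(M-m)+\varepsilon$.*

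**Proof** Let $0<\delta\le m/10$. Choose a smooth $\varphi:\Re\mapsto\Re$ with $\varphi(0)=0$, $m<\varphi'<M$ and $\varphi(1)+\varphi(-1)\ge M-m-\delta$. The mapping $F^0(x)=(\varphi(x_1),\dots,\varphi(x_n))^{\mathrm T}$ belongs to $\mathcal F$ and is the gradient of a convex function. Take $F$ from Theorem 4.1 with $B=3M$. Then $\sigma(F)\le\delta$.

Let $f$ be convex and satisfy [D]. We may assume that $\|F-\nabla f\|_X\le M$, so that $\|\nabla f\|_X\le B$. Put $a=\|F-\nabla f\|_X+\delta$, which bounds $\|F^0-\nabla f\|_X$. Some index $i$ has $|\partial_if(0)|\le a/\sqrt n$. By (4.3),

$$2\left(M-m-\delta-2a-\frac{2a}{\sqrt n}\right)\le Q_f(e_i,-e_i)\le4m\ln2+\delta .$$

It follows that

$$\left(2+\frac2{\sqrt n}\right)\|F-\nabla f\|_X\ge M-(1+2\ln2)m-5\delta\ge M-3m .$$

For a quadratic $f$, condition [D] reduces to the monotonicity of $F$. The stated error bound follows from

$$\left\|\nabla F-\tfrac12(M+m)I\right\|\le\tfrac12(M-m)+\varepsilon. \tag{4.6}$$

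□

By Lemma 2.1, every strictly convex $f\in C^2$ that violates (4.5) makes $y_b(x)-x$ a direction of strict ascent for some $b$ and $x$. The two bounds in Theorem 4.2 agree asymptotically as $n\to\infty$, $m/M\to0$ and $\varepsilon/M\to0$. In this sense Fukushima's choice is optimal.

The bound (4.5) also applies to the remainder in every splitting of $F$ into the gradient of a convex $C^2$ function and a monotone mapping, since such a splitting implies [D].

### 4.3 Successive approximation algorithms

We now drop condition [D] and consider the iteration

$$x^{k+1}=x^k+t\left(y_b(x^k)-x^k\right) \tag{4.7}$$

with a constant step length $t$. For $t=1$ and the quadratic function of Theorem 4.2, this is the projection method. By (4.6) it is then a contraction with factor $(M-m+2\varepsilon)/(M+m)$, for all $F\in\mathcal F$ and all $b$, provided that $\varepsilon<m$. For a symmetric $F$, the choice $\nabla f=F$ solves every problem $F+b$ in one step. In the worst case, none of this advantage remains when $\varepsilon>0$.

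**Theorem 4.3** (No fixed $f$ improves the conditioning) *Let $n=2$ and $1<\kappa<M/m$. There is an $F\in\mathcal F$ with the following property. For every $f\in C^2$ with positive definite Hessian on $X$, there is an interior point $x^*$ at which $\nabla^2f(x^*)^{-1}\nabla F(x^*)$ has positive eigenvalues with ratio greater than $\kappa$. For $b=-F(x^*)$ and every $t$, the Jacobian of the iteration (4.7) at the solution $x^*$ has spectral radius greater than $(\kappa-1)/(\kappa+1)$.*

**Proof** Put $\vartheta=(1+\kappa)^2/\kappa$. For a symmetric positive definite $W$ and $J\in\mathcal O$, the matrix $W^{-1}J$ has positive trace and determinant. It fails to have real eigenvalues with ratio greater than $\kappa$ exactly when $(\operatorname{tr}W^{-1}J)^2\le\vartheta\det(W^{-1}J)$, that is, when

$$\operatorname{tr}(\operatorname{adj}(W)J)\le\sqrt{\vartheta\det J\det W}. \tag{4.8}$$

We draw two consequences from (4.8). First, its left-hand side is at least $m\operatorname{tr}W$, and $\det J\le M^2$. With $K=\vartheta M^2/m^2$ we get $(\operatorname{tr}W)^2\le K\det W$, and hence

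$$\operatorname{tr}W\le K\,e^{\mathrm T}We\quad\text{for every unit vector }e. \tag{4.9}$$

Second, choose $m<m'<M'<M$ with $M'/m'>\kappa$, and let

$$P^\pm=\frac12\begin{pmatrix}M'+m'&\pm(M'-m')\\\pm(M'-m')&M'+m'\end{pmatrix}\in\mathcal O .$$

If $\|J-P^\pm\|\le\eta$, then (4.8) and $\sqrt{\det W}\le\frac12\operatorname{tr}W$ give

$$\pm(M'-m')W_{12}\ge\tfrac12\left[M'+m'-\sqrt{\vartheta M'm'}-O(\eta)\right]\operatorname{tr}W .$$

Here $M'+m'>\sqrt{\vartheta M'm'}$, because $M'/m'>\kappa$. So there is a $c>0$ such that, for all small $\eta$,

$$\pm W_{12}-cW_{22}\ge0\quad\text{whenever (4.8) holds and }\|J-P^\pm\|\le\eta. \tag{4.10}$$

We now construct $F$. Put $u=e_2$ and $v^\pm=\pm e_1-ce_2$. Let $\rho\ge0$ be smooth, compactly supported in the open disc, and equal to 1 for $\|x\|\le\frac12$. Let $\rho^\pm(x)=\rho(x)\gamma^\pm(\nu x_1)$, where $\gamma^\pm\ge0$ are smooth periodic functions with mean 1 and disjoint supports. By the computations (4.1) and (4.2), for large $\nu$ we have

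$$\left|\int(\rho^\pm-\rho)\,u^{\mathrm T}\nabla^2f\,v^\pm\right|\le\eta\|\nabla f\|_{1,1}$$

for all $f$, the norm being taken over the disc. Apply Lemma 4.1 to $F^0(x)=\frac12(M+m)x$, with the data $P^\pm,u,v^\pm,\rho^\pm$, in disjoint neighbourhoods of the supports of $\rho^+$ and $\rho^-$. This gives $F$ and $\hat\rho^\pm$.

Suppose that, for some $f$, (4.8) holds with $W=\nabla^2f$ and $J=\nabla F$ at all interior points. This is unaffected by scaling $f$ or adding a linear function. We may thus assume that $\int_X\operatorname{tr}W=1$ and $\int_X\nabla f=0$. Poincaré's inequality gives $\|\nabla f\|_{1,1}\le C_1$, an absolute constant. By (4.10),

$$0\le\int\hat\rho^\pm(\pm W_{12}-cW_{22})\le\int\rho\,(\pm W_{12}-cW_{22})+2C_1\eta .$$

Adding the two inequalities yields

$$c\int\rho W_{22}\le2C_1\eta. \tag{4.11}$$

To bound this integral from below, let $V(r)=\int_{\|x\|\le r}\operatorname{tr}W$. In polar coordinates, $V(r)=r\int_0^{2\pi}f_r\,d\theta$. The second derivative of $f$ in the tangential direction is $f_r/r+f_{\theta\theta}/r^2$, and its integral over $\theta$ is $V(r)/r^2$. Thus (4.9) gives $V'(r)\le KV(r)/r$. Since $V(1)=1$, we get $V(\frac12)\ge2^{-K}$. A second use of (4.9) gives $\int\rho W_{22}\ge2^{-K}/K$.

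The constants $c$, $K$ and $C_1$ depend on neither $f$ nor $\eta$. If $\eta$ was chosen small enough, (4.11) is contradicted, and so the point $x^*$ exists.

Finally, let $b=-F(x^*)$. Near $x^*$, the point $y_b(x)$ is determined by $\nabla f(y)=\nabla f(x)-F(x)-b$. The Jacobian of (4.7) at $x^*$ is therefore $I-t\nabla^2f(x^*)^{-1}\nabla F(x^*)$. For eigenvalues $\mu_1>\kappa\mu_2>0$ and any $t$,

$$\max_i|1-t\mu_i|\ge\frac{\mu_1-\mu_2}{\mu_1+\mu_2}>\frac{\kappa-1}{\kappa+1}.$$

□

## 5 Concluding remarks

For a fixed Lipschitz constant and radius, the best accuracy of a convex symmetrization tends to zero with the asymmetry, uniformly in the dimension. Theorems 3.1 and 3.2 give its exact asymptotic size. The worst-case accuracy compatible with descent, and the worst-case local rate of successive approximation, are instead discontinuous at $\varepsilon=0$ (the former when $M>3m$).

In Section 4, the function $f$ may depend on $F$ in any way, but the unfavourable shift $b$ is chosen after $f$. The results therefore do not cover functions tailored to a known solution. Nor do they cover the iteration-dependent functions of Dafermos (1983) and of Larsson and Patriksson (1994, Section 5).

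This distinction matters. Let $\varepsilon<m$, and let $y$ minimize $\phi(x,\cdot)$ over $X$. By (2.1) and strong monotonicity, $m\|y-x^*\|\le\varepsilon\|y-x\|$, and so

$$\|y-x^*\|\le\frac{\varepsilon}{m-\varepsilon}\|x-x^*\| .$$

Re-centring the line integral at every iterate thus escapes the bound of Theorem 4.3, although the subproblems may be nonconvex.

Some questions remain. We have not determined the second-order term in the worst case of $\sigma(F)$, or its worst case in a prescribed dimension. Theorem 4.3 gives a rate only for constant step lengths, and the corresponding rate under exact line searches on $\tilde G_b$ is not settled here.
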